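# A Sharp Cube-Root Threshold on the Number of Forcings for Minimum Variance Shrinkage in Regularized Fingerprinting under Determinant Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized fingerprinting estimates $p$ scaling factors from an $N$-dimensional observation, using a weight matrix learned from $n$ control runs. For fixed $p$, Li, Chen, Yan and Zhang showed that minimum variance (MV) shrinkage is the asymptotically best shrinkage rule for the determinant of the covariance matrix of the generalized least squares estimator. We find how far this result extends to many forcings. We assume normal errors, exactly known fingerprints, uniformly oriented covariance eigenvectors, $n/N\to\nu\in(0,1)$ and $p/N\to\alpha\in(0,1)$. We first prove that no linear unbiased estimator has smaller limiting risk than the best shrinkage weights. Letting $\alpha\to0$ afterwards, we compute this smallest risk uniformly over population spectra with compact support in $(0,\infty)$. It is attained either by the MV weight or by projection onto the null space of the sample covariance matrix. If the condition number is at most $\kappa$ and $\kappa\{\alpha/(1-\nu)\}^3\to\theta$, the worst-case inefficiency of the MV weight per scaling factor converges to an explicit number $\Upsilon(\theta)$. This number equals one only at $\theta=0$ and grows like $\theta/\log^2\theta$. In this iterated limit, the MV weight is uniformly optimal if and only if $p=o\{(N-n)\kappa^{-1/3}\}$.

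## 1 Introduction

Detection and attribution studies ask how much of an observed change in climate is due to each of several external forcings. Fingerprinting answers by regressing the observations on the simulated responses to the forcings (Allen and Tett, 1999). The coefficients, called scaling factors, are best estimated with the inverse covariance matrix of internal variability as the weight. That matrix must be learned from control runs, which are usually fewer than its dimension.

Ribes et al. (2013) used the linear shrinkage of Ledoit and Wolf (2004) for this purpose. Li et al. (2020) chose the weight to minimize either the trace or the determinant of the covariance matrix of the estimated scaling factors. Their Theorem 1, proved for a fixed number $p$ of isotropic fingerprints, says that both criteria reduce asymptotically to the minimum variance loss. The nonlinear shrinkage that Ledoit and Wolf (2017) found for $p=1$ therefore serves for every fixed $p$. We call its inverse the MV weight.

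Later work has concentrated on errors in the fingerprints. Li and Li (2025, 2026) minimize the total variance of total least squares over linear and polynomial shrinkage families, again for fixed $p$. Qiu et al. (2026) show that prewhitening need not help under such errors. In other problems the best shrinkage is known to depend on the loss (Donoho et al., 2018; Robinson and Latimer, 2025). For the determinant criterion, Bloomfield and Watson (1975) and Knott (1975) found the sharp worst-case inefficiency of ordinary least squares relative to a known covariance matrix. We know of no counterpart for an estimated weight.

The determinant governs the volume of the joint confidence ellipsoid, and $p$ is large when scaling factors vary by region or season. How large can $p$ be before the MV weight stops being optimal, and how much can then be gained?

This paper makes two contributions, both for known fingerprints, uniformly oriented eigenvectors and fewer control runs than dimensions. The first is an attainable lower bound over all linear unbiased estimators when $p/N\to\alpha$. It becomes explicit as $\alpha\to0$, uniformly over population spectra. The second is the exact worst-case gap, in the same limit, between the MV weight and this bound. The gap depends only on $\kappa\{p/(N-n)\}^3$, where $\kappa$ bounds the condition number.

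Section 2 describes the setting and Section 3 states the results. Section 4 explains the least favorable example, and Section 5 discusses limitations. Proofs are in the Supplementary Materials.

## 2 Regularized Fingerprinting

Given $\Sigma$, we observe independent vectors
$$
Y\sim\mathcal N(X\beta,\Sigma),\qquad Z_1,\dots,Z_n\sim\mathcal N(0,\Sigma),
$$
where $X$ is a known $N\times p$ matrix of rank $p$. Put $Z=(Z_1,\dots,Z_n)$ and $S=ZZ^\top/n$.

A *linear unbiased estimator* is $\hat\beta=L^\top Y$, where $L$ is any measurable function of $Z$ with $L^\top X=I_p$. It may depend on $X$ and on the eigenvalues of $\Sigma$. Generalized least squares with weight $W$ has $L_W=WX(X^\top WX)^{-1}$. Given $Z$ and $\Sigma$, the covariance matrix of $\hat\beta$ is $L^\top\Sigma L$. The loss $L_2$ of Li et al. (2020) is a constant multiple of its determinant. We use this loss per scaling factor and on the log scale:
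$$
\mathcal R_N(L)=p^{-1}E\log\det(L^\top\Sigma L).
$$
Reparametrizing $\beta$ shifts all risks equally, so we take $X^\top X=I_p$.

**Assumption 1.** As $N\to\infty$, $n/N\to\nu\in(0,1)$ and $p/N\to\alpha\in(0,1)$. We write $c=1/\nu$.

**Assumption 2.** $\Sigma=O\Lambda O^\top$, where $O$ is a uniformly distributed orthogonal matrix and $\Lambda$ is nonrandom and diagonal. The spectral distribution of $\Lambda$ converges to a law $H$ with compact support in $(0,\infty)$, and its diagonal entries lie in that support.

**Remark 1.** For weights that are functions of $S$, a uniform $O$ is equivalent to a fixed $\Sigma$ and a design with independent standard normal entries. This is the isotropy used in Appendix B of Li et al. (2020).

Let $a$ and $b$ be the endpoints of the support of $H$, and put $\kappa(H)=b/a$. For $0\le x<1-\nu$, define $s(x)>0$ by
$$
d\{s(x)\}=\nu+x,\qquad d(s)=\int\frac{t}{t+s}\,dH(t),
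$$
and put $s_0=s(0)$. Let $F$ be the limiting spectral distribution of $S$, and $\underline F=cF|_{(0,\infty)}$ that of its nonzero eigenvalues. With $\zeta(z)=\{\int(z-\lambda)^{-1}d\underline F(\lambda)\}^{-1}$, the oracle MV shrinkage is
$$
\delta(\lambda)=\frac{|\zeta(\lambda+i0)|^2}{\lambda}\quad(\lambda>0),\qquad \delta(0)=\frac{\nu s_0}{1-\nu}.
$$
On the support of $F$ it is continuous with values in $[a,b]$, and we extend it to $[0,\infty)$ with these properties.

A *spectral weight* is $W=w(S)$, with $w$ continuous and bounded away from zero and infinity. Its risk has a limit $\mathcal R(w)$ (Appendix A). We write $\mathcal R_{\rm MV}=\mathcal R(1/\delta)$.

For $\alpha<1-\nu$ we also use as a weight the projection $P_0$ onto the null space of $S$, with limiting risk $\mathcal R_0$. For $p=1$ this weight is known in beamforming (Hung and Turner, 1983) and portfolio selection (Chang et al., 2026).

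## 3 Weight Matrix Construction

### 3.1 Reduction to Spectral Weights

The Gauss–Markov argument does not apply to $\mathcal R_N$, because the loss is nonlinear in the unknown $\Sigma$. It is also nonconvex in $L$. Nevertheless, a function of $S$ suffices.

**Theorem 1.** Under Assumptions 1–2, the limit $\mathcal R_*=\lim_N\inf_L\mathcal R_N(L)$, with the infimum over all linear unbiased estimators, exists. It equals the infimum of $\mathcal R(w)$ over spectral weights.

The proof is in Appendix B.

### 3.2 The Smallest Attainable Risk

Define
$$
J(x)=\frac{(1-\nu)^2}{\nu s(x)},\qquad J_+=\int_{\lambda>0}\frac{dF}{\delta},\qquad \eta=\int\frac{ts_0}{(t+s_0)^2}\,dH(t).
$$
Then $\int dF/\delta=J(0)+J_+$. The two terms are the precision that the MV weight draws from the null space and from the range of $S$.

**Theorem 2.** Fix $\nu\in(0,1)$. There is a function $\varepsilon_\nu(\alpha)$, tending to zero as $\alpha\to0$, such that under Assumptions 1–2 the following hold for all small $\alpha$ and every $H$.

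(a) The smallest risk satisfies
$$
\Big|\mathcal R_*+\frac1\alpha\int_0^\alpha\log\{J(x)+J_+\}\,dx\Big|\le\varepsilon_\nu(\alpha).
$$

(b) If $\eta\ge\sqrt\alpha$, then $\mathcal R_{\rm MV}\le\mathcal R_*+\varepsilon_\nu(\alpha)$. If $\eta\le\sqrt\alpha$, then $\mathcal R_0\le\mathcal R_*+\varepsilon_\nu(\alpha)$.

(c) With $S^+$ the Moore–Penrose inverse, $\hat\eta=(\operatorname{Tr}S^+)^2/[N\operatorname{Tr}\{(S^+)^2\}]$ converges to $\eta$ in probability as $N\to\infty$.

The proof is in Appendix C. The error $\varepsilon_\nu(\alpha)$ does not depend on the condition number. By (c), the control runs show which of the two weights to use.

### 3.3 Worst-Case Inefficiency of the MV Weight

The inefficiency of the MV weight is $\mathcal E(H,\alpha)=\exp(\mathcal R_{\rm MV}-\mathcal R_*)\ge1$. It is the factor by which the geometric mean of the principal variances of $\hat\beta$ can be reduced. For a bounded function $k\ge0$ on $[0,1]$, put
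$$
Q[k]=\inf_{\rho>0}\Big\{\rho+\int_0^1\log^+\frac{k(u)}\rho\,du\Big\},
$$
and define
$$
\Upsilon(\theta)=\exp\max_{0\le y\le1}Q\big[u\mapsto\theta y^2u(u-y)_+\big],\qquad\Upsilon(\infty)=\infty .
$$

**Theorem 3.** Suppose Assumptions 1–2 hold with $\nu$ fixed. Let $\alpha\to0$, and let $\kappa=\kappa_\alpha\ge1$ satisfy $\kappa\{\alpha/(1-\nu)\}^3\to\theta\in[0,\infty]$. Then
$$
\sup_{H:\ \kappa(H)\le\kappa}\mathcal E(H,\alpha)\longrightarrow\Upsilon(\theta).
$$
Two-point spectra attain the limit. Moreover, $1<\Upsilon(\theta)\le e^{4\theta/27}$ for $0<\theta<\infty$, $\Upsilon(0)=1$, and $\Upsilon(\theta)\sim4e^{-3}\theta/\log^2\theta$ as $\theta\to\infty$.

The proof is in Appendix D. In this iterated limit, the determinant optimality of Li et al. (2020) extends from fixed $p$ to $p=o\{(N-n)\kappa^{-1/3}\}$, against all linear unbiased estimators, and no further.

**Remark 2.** The log determinant is $O(\sqrt N)$-Lipschitz in $W$ for the Frobenius norm while the spectrum of $W$ stays in a compact subset of $(0,\infty)$. A data-driven weight with such a spectrum and $N^{-1}\|\hat W-\delta(S)^{-1}\|_F^2\to0$ in probability therefore also has limiting risk $\mathcal R_{\rm MV}$.

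## 4 A Least Favorable Spectrum

Suppose that $n+yp$ modes have variance one and the others have variance $1/\kappa$, where $0<y<1$. The control runs then miss about $yp$ strong modes. The following account is informal, and Appendix D.2 gives the proof.

The missed modes dominate the average variance in the null space, so $\delta(0)$ is of order $\alpha$. The MV weight thus gives relative weight of order $\alpha$ to the range of $S$. This adds variance of order $\alpha^2$ in all $p$ directions of $\hat\beta$.

The weight $P_0$ confines the strong modes to $yp$ directions and leaves variance of order $1/(\kappa\alpha)$ in the others. The trace hardly notices the difference, but the determinant does. The ratio of the two variances is of order $\kappa\alpha^3$.

Evaluating the formula gives $\Upsilon(1)\approx1.13$, $\Upsilon(10)\approx1.77$ and $\Upsilon(100)\approx4.6$. The global analysis of Li et al. (2020) has $N=572$ and $n=223$. There $\theta=1$ corresponds to $\kappa\approx5\times10^6$ for two forcings, and to $\kappa\approx270$ for one scaling factor in each of the 54 grid boxes. These figures only indicate scale, since the theorem is asymptotic.

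## 5 Discussion

Under determinant loss, the condition number sets how many forcings the MV weight can be guaranteed to handle. For small $\alpha$, all of the possible improvement comes from discarding the range of $S$ when $\hat\eta$ is small.

Theorems 2 and 3 let $N\to\infty$ before $\alpha\to0$ and give no finite-sample guarantee. For fixed $\alpha$, Theorem 1 reduces the problem to one function but does not identify that function. We have not treated errors in the fingerprints, fingerprints aligned with particular modes, or $\nu\ge1$.

# Supplementary Materials

## A Limiting Risk of Spectral Weights

### A.1 Known Results

We use three facts.

**(F1)** The joint moments of $(\Sigma,S)$ under $N^{-1}\operatorname{Tr}$ converge almost surely, by asymptotic freeness (Anderson et al., 2010, Chapter 5). The limits are bounded operators in a von Neumann algebra with trace $\tau$. We denote them by the same letters.

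**(F2)** $\underline F$ has a continuous density and compact support in $(0,\infty)$, and
$$
\frac z\zeta=1+c\int\frac{t}{\zeta-t}\,dH(t),\qquad\zeta(0)=-s_0. \tag{A.1}
$$
This also holds for boundary values where the density is positive (Silverstein, 1995; Silverstein and Choi, 1995). Almost surely, the $n$ nonzero eigenvalues of $S$ eventually lie in any given neighborhood of the support of $\underline F$ (Bai and Silverstein, 1998).

**(F3)** There is a random pair $(\lambda,T)$ with marginals $F$ and $H$ such that $\tau\{f(S)\chi(\Sigma)\}=Ef(\lambda)\chi(T)$. It satisfies $E(T\mid\lambda)=\delta(\lambda)$, $P(\lambda>0\mid T)=T/(T+s_0)$, and
$$
c\int\frac{\delta(\lambda)}{z-\lambda}\,dF(\lambda)=1-\frac{\zeta(z)}z \tag{A.2}
$$
(Ledoit and Péché, 2011, Theorems 1.2–1.4 of the arXiv version).

### A.2 Determinants of Compressions

Let $h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha)$. For $A\succeq0$ whose support projection has trace above $\alpha$, let $r_A(x)$ solve $\tau\{rA(1+rA)^{-1}\}=x$. Define
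$$
\ell_\alpha(A)=\min_{r>0}\{\tau\log(1+rA)-\alpha\log r\}-h(\alpha)=\int_0^\alpha\log\frac{x}{(1-x)r_A(x)}\,dx .
$$
The minimizer is $r_A(\alpha)$, and the second form follows by differentiating in $\alpha$. The function $\ell_\alpha$ is increasing in $A$. At $r=r_A(x)$ we have
$$
\frac{r\tau(A)}{1+r\|A\|}\le x\le\frac{r\tau(A)}{1+r\tau(A)}.
$$
Hence, with the lower bound holding whenever it is defined,
$$
\alpha\log\{\tau(A)-\alpha\|A\|\}\le\ell_\alpha(A)\le\alpha\log\tau(A). \tag{A.3}
$$

The next formula is standard in free probability. We include a short proof.

**Lemma 1.** Let $A_N\succeq0$ have nonzero eigenvalues in a fixed compact subset of $(0,\infty)$, and spectral distribution converging to that of $A$. If $U$ is a uniform $N\times p$ orthonormal frame, then $N^{-1}\log\det(U^\top A_NU)\to\ell_\alpha(A)$ in $L^1$.

*Proof.* By the Cauchy–Binet formula, $E\det(U^\top A_NU)=e_p/\binom Np$, where $e_p$ is the $p$th elementary symmetric polynomial of the eigenvalues. The ratio $e_pr^p/\det(I+rA_N)$ is the probability that a sum of $N$ independent Bernoulli variables equals $p$. At the maximizing $r$ the sum has mean $p$, which is then its mode (Darroch, 1964). The ratio thus lies in $[1/(N+1),1]$, so $N^{-1}\log E\det\to\ell_\alpha(A)$.

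If $A_N$ is nonsingular, the log determinant is $O(\sqrt N)$-Lipschitz in $U$. By concentration on the orthogonal group, it differs from $\log E\det$ by $O(1)$ in $L^1$.

If $A_N$ has rank $m<N$, write the projection of $U$ on its range as $\tilde UB$, with $\tilde U$ a uniform $m\times p$ frame. The nonsingular case applies to $\tilde U$. Also $\det B^\top B$ is a product of independent beta variables, whose logarithm is $\log\{\binom mp/\binom Np\}+O(1)$ in $L^1$. ∎

The frame $O^\top X$ is uniform and independent of $O^\top SO$. Hence, for spectral weights and for $P_0$,
$$
\alpha\mathcal R(w)=\ell_\alpha(W\Sigma W)-2\ell_\alpha(W). \tag{A.4}
$$
For bounded measurable $f\ge0$, put $\Psi(f)=\tau\log\{1+\Sigma^{1/2}f(S)\Sigma^{1/2}\}$. This is increasing in $f$, and $\tau\log(1+rW\Sigma W)=\Psi(rw^2)$. Put $\Psi_0(r)=\Psi(r1_{\{0\}})$.

### A.3 The Null Space

**Lemma 2.** Let $r(x)=x/\{(\nu+x)s(x)\}$, an increasing bijection from $(0,1-\nu)$ to $(0,\infty)$. Then
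$$
\Psi_0(r)=\int_0^{1-\nu}\log^+\frac r{r(x)}\,dx,\qquad\tau(P_0\Sigma)=\nu s_0,\qquad\tau\{(P_0\Sigma)^2\}\le\frac{\nu^2s_0^2}\eta .
$$
Moreover $\mathcal R_0=-\alpha^{-1}\int_0^\alpha\log J(x)\,dx+O(\alpha)$ as $\alpha\to0$, uniformly in $H$.

*Proof.* Let $U_0$ be an orthonormal basis of the null space. Jacobi's identity gives
$$
\det(U_0^\top AU_0)=\det A\,\frac{\det(Z^\top A^{-1}Z)}{\det(Z^\top Z)}.
$$
Take $A=I+r\Sigma$ and apply Lemma 1 to the column space of $\Sigma^{-1/2}Z$. This yields
$$
\Psi_0(r)=\min_{k>0}\Big\{\int\log\{1+(r+k)t\}\,dH-\nu\log k\Big\}+\text{const}.
$$
At the minimum, $s=1/(r+k)$ satisfies $ks\,d(s)=\nu$. So $x:=r\Psi_0'(r)=rs\,d(s)=d(s)-\nu$, which says that $r=r(x)$. Integration gives the first formula.

Next, $x/r=\tau(P_0\Sigma)-r\tau\{(P_0\Sigma)^2\}+O(r^2)$. Compare this with $x/r=(\nu+x)s(x)$, where $s'(0)=-s_0/\eta$. We obtain $\tau(P_0\Sigma)=\nu s_0$ and $\tau\{(P_0\Sigma)^2\}=\nu s_0^2(\nu/\eta-1)$.

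Finally, $r_{P_0\Sigma P_0}(x)=r(x)$, and (A.3) gives $\ell_\alpha(P_0)=\alpha\log(1-\nu)+O(\alpha^2)$. The last claim follows from (A.4). ∎

### A.4 The Range

We will repeatedly use
$$
d(s)-d(s')=(s'-s)\int\frac{t\,dH}{(t+s)(t+s')}. \tag{A.5}
$$

**Lemma 3.** $\delta\ge\delta(0)$ holds $F$-almost everywhere. For every $s>0$,
$$
J_+\le\Big(1+\frac s{\delta(0)}\Big)\int\frac{t\,dH}{(t+s)(t+s_0)}.
$$
In particular, $J_+\le\eta/(\nu s_0)=\eta J(0)/(1-\nu)^2$.

*Proof.* Let $\lambda>0$ with $\operatorname{Im}\zeta>0$. Take imaginary parts in (A.1), and in (A.1) multiplied by $\zeta$. They show that $p_1(t)=ct^2/|\zeta-t|^2$ is a probability density with respect to $H$, and that $1/\delta(\lambda)=\int t^{-1}p_1\,dH$. Likewise $p_0(t)=ct/(t+s_0)$ is a probability density, and $1/\delta(0)=\int t^{-1}p_0\,dH$.

The difference $p_1-p_0$ has the sign of $t(s_0+2\operatorname{Re}\zeta)-|\zeta|^2$, which is affine in $t$ and negative at zero. So $p_1$ is stochastically larger than $p_0$, and the first claim follows.

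By this claim and Jensen's inequality,
$$
\frac1{\delta}\le\Big(1+\frac s{\delta(0)}\Big)\frac1{\delta+s}\le\Big(1+\frac s{\delta(0)}\Big)E\Big(\frac1{T+s}\,\Big|\,\lambda\Big).
$$
Integrate over $\lambda>0$ using (F3). The last claim is the case $s=s_0$. ∎

The next bound has a constant independent of $H$, which is what makes Theorem 2 uniform. Its proof starts from a known two-resolvent identity (see Li and Li, 2026, equation (12)). Robinson and Latimer (2025) use related singular integrals. The isometry in the proof is classical in the theory of orthogonal polynomials.

**Lemma 4.** If $f$ is bounded and measurable with $f(0)=0$, then $\tau[\{f(S)\Sigma\}^2]\le9\int f^2\delta^2\,dF$.

*Proof.* For $z<0$, put $\psi_z(\lambda)=(z-\lambda)^{-1}$ and $G_z=\psi_z(S)$. Let $G_z^-$ be the same resolvent with $Z_n$ removed. Then $G_z^-Z_n=(1-Z_n^\top G_z^-Z_n/n)G_zZ_n$, and the scalar factor tends to $\zeta(z)/z$ by (A.2).

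Evaluate $N^{-1}EZ_n^\top G_z^-\Sigma G_{z'}^-Z_n$ first by independence and then by exchangeability of the runs. With $d\tilde F=\lambda\delta\,d\underline F=|\zeta|^2d\underline F$, this gives
$$
c\,\tau(\Sigma G_z\Sigma G_{z'})=\frac{\zeta(z)\zeta(z')}{zz'}\int\psi_z\psi_{z'}\,d\tilde F .
$$
Define
$$
\mathcal Af(y)=f(y)-c\int\frac{f(y)-f(x)}{y-x}\,\delta(x)\,dF(x),\qquad\mathcal D\psi(y)=\text{p.v.}\!\int\frac{\psi(y)-\psi(x)}{y-x}\,d\underline F(x).
$$
By (A.2), $\mathcal A\psi_z=\psi_z\zeta(z)/z$. The span of the $\psi_z$ is dense in $C^1$ on compact subintervals of $[0,\infty)$. Hence $c\,\tau[\{f(S)\Sigma\}^2]=\int(\mathcal Af)^2d\tilde F$ for $f\in C^1$.

Both $\underline F$ and $\tilde F$ have bounded densities. Since the Hilbert transform is bounded on $L^2$, $\mathcal D$ is bounded from $L^2(\underline F)$ to $L^2(\tilde F)$. We have $\mathcal D\psi_z=\psi_z/\zeta(z)$, and (A.2) gives $\int\psi_z\,d\tilde F=z-\zeta(z)+\text{const}$. Therefore
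$$
\int\mathcal D\psi_z\,\mathcal D\psi_{z'}\,d\tilde F=\frac1{\zeta(z)\zeta(z')}\Big\{\frac{\zeta(z)-\zeta(z')}{z-z'}-1\Big\}=\operatorname{Cov}_{\underline F}(\psi_z,\psi_{z'}).
$$
By density, $\mathcal D$ has norm at most one.

Now let $f\in C^1$ with $f(0)=0$, and put $\psi=f\delta$. Splitting the integrals into principal values and using (A.2) gives
$$
\mathcal Af=2\psi\operatorname{Re}(1/\zeta)-\mathcal D\psi
$$
$\underline F$-almost everywhere. So $\|\mathcal Af\|_{L^2(\tilde F)}\le3\|\psi\|_{L^2(\underline F)}$, which is the claim. Approximation in $L^2(F)$ extends it to measurable $f$. ∎

## B Sufficiency of Spectral Weights

In this appendix $z$ denotes a vector in $\mathbb R^N$, and $S$ and $\Sigma$ are finite matrices. Let $q(z)$ be the conditional expectation, given $Z$, of the $\mathcal N(0,\Sigma)$ density at $z$. Define a measure $\mu_z$ by $\int f\,d\mu_z=z^\top f(S)z/N$. Fix $\bar\lambda$ above the support of $F$. Let "dist" be the bounded Lipschitz distance between finite measures on $[0,\bar\lambda]$.

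### B.1 The Predictive Density

**Lemma 5.** Given $\epsilon,K>0$, there is $\epsilon'\in(0,1/2)$ such that the following holds for large $N$. If $\|S\|\le\bar\lambda$, the measures $\mu_z,\mu_{z'}$ have mass at most $K+1$, and $\operatorname{dist}(\mu_z,\mu_{z'})\le2\epsilon'$, then $|\log q(z)-\log q(z')|\le\epsilon N$.

*Proof.* Up to a term free of $z$, $\log q(z)=\mathcal L(S+zz^\top/n)$, where
$$
\mathcal L(A)=\log E_O\exp\{-\tfrac n2\operatorname{Tr}(O\Lambda^{-1}O^\top A)\}.
$$
This is a smooth, convex, symmetric function of the eigenvalues of $A$. Its partial derivatives are therefore ordered like the eigenvalues. They lie in $[-n/(2a),0]$.

Let $\lambda'$ and $\lambda''$ be the decreasing eigenvalue sequences for $z$ and $z'$. Integrating along the segment between them and summing by parts gives
$$
|\log q(z)-\log q(z')|\le\frac na\max_k\Big|\sum_{i\le k}(\lambda_i'-\lambda_i'')\Big|.
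$$
Let $\xi_z(y)$ be the number of eigenvalues of $S+zz^\top/n$ above $y$, minus the same number for $S$. This is Krein's spectral shift function. By interlacing it takes values in $\{0,1\}$, and its support is uniformly bounded. Since
$$
\sum_{i\le k}\lambda_i'=\min_{x\ge0}\Big\{kx+\sum_i(\lambda'_i-x)_+\Big\},
$$
the maximum above is at most $\sup_x|\int_x^\infty(\xi_z-\xi_{z'})|$. The determinant formula for a rank-one update gives
$$
\int\frac{\xi_z(y)}{y+u}\,dy=\log\Big\{1+\frac Nn\int\frac{d\mu_z(y)}{y+u}\Big\},\qquad u>0.
$$
Consider any sequence with $\operatorname{dist}(\mu_z,\mu_{z'})\to0$. Every weak-* limit point of $\xi_z-\xi_{z'}$ has zero Stieltjes transform, and so vanishes. The primitives are 1-Lipschitz and hence tend to zero uniformly. This proves the lemma. ∎

### B.2 Proof of Theorem 1

Only the lower bound needs proof. Fix $\epsilon>0$.

*Step 1: the density of the error at zero.* Complete $X$ to an orthogonal matrix $(X,X_\perp)$ and put $M=(I-XL^\top)X_\perp$. The map $(u,v)\mapsto z=Xu+Mv$ preserves volume, and $L^\top z=u$. Hence
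$$
D(L):=E\{\det(2\pi L^\top\Sigma L)^{-1/2}\mid Z\}=\int_{\mathbb R^{N-p}}q(Mv)\,dv .
$$
By Jensen's inequality,
$$
E\{\log\det(2\pi L^\top\Sigma L)\mid Z\}\ge-2\log D(L). \tag{B.1}
$$
We have $q(z)\le(2\pi a)^{-N/2}e^{-|z|^2/(2b)}$ and $|Mv|\ge|v|$. So there is a $K$, independent of $L$, for which the region $|Mv|^2>KN$ contributes at most $(2\pi b)^{-p/2}\le D(X)$. Take $\epsilon'$ from Lemma 5.

*Step 2: the typical measure of a weight.* Let $w$ be positive, Lipschitz, and constant beyond $\bar\lambda$. Let $M_W$ correspond to $L_W$. Since $X^\top WM_W=0$ and the columns of $M-M_W$ lie in the range of $X$,
$$
M^\top WM\succeq M_W^\top WM_W. \tag{B.2}
$$
Given $Z$, draw $v\sim\mathcal N\{0,(M_W^\top WM_W)^{-1}\}$ and put $z_w=M_Wv$. Then $z_w^\top Wz_w\sim\chi^2_{N-p}$, and $z_w$ has covariance $W^{-1}-X(X^\top WX)^{-1}X^\top$.

For Lipschitz $f$, the quantity $N^{-1}\operatorname{Tr}\{(X^\top WX)^{-1}X^\top f(S)X\}$ is the derivative at zero of the concave function
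$$
u\mapsto N^{-1}\log\det X^\top\{W+uf(S)\}X .
$$
By Lemma 1 it converges in probability to the derivative of the limit. That derivative is $\int rf/(1+rw)\,dF$, where $r=r_W(\alpha)$. The conditional variance of $\int f\,d\mu_{z_w}$ is $O(1/N)$. So, in probability,
$$
\mu_{z_w}\to\gamma_w,\qquad d\gamma_w=\frac{dF}{w(1+rw)},\qquad\int w\,d\gamma_w=1-\alpha .
$$

*Step 3: a finite cover.* Consider the open sets
$$
\mathcal U_w=\Big\{\mu:\ \operatorname{dist}(\mu,\gamma_w)<\epsilon',\ \int w\,d\mu<1-\alpha+\epsilon\Big\}.
$$
We claim that they cover all measures $\mu$ on the support of $F$ with mass at most $K$.

Cut $[0,\bar\lambda]$ into short intervals at points that are not atoms of $\mu+F$. On an interval $I$ with $F(I)>0$, let $\gamma$ equal $\mu(I)/F(I)$ plus a small positive constant. The other intervals are $\mu$-null, and there we put $\gamma=1$. Then $\gamma\,dF$ is close to $\mu$.

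For $r>0$ solve $v(1+v)=r/\gamma$ with $v>0$, and choose $r$ so that $\int v/(1+v)\,dF=\alpha$. The step function $w=v/r$ has $d\gamma_w=\gamma\,dF$ and $\int w\,d\mu\le\int w\gamma\,dF=1-\alpha$. Smoothing its jumps on sufficiently short intervals gives an admissible $w$ with $\mu\in\mathcal U_w$.

By compactness, finitely many sets $\mathcal U_{w_j}$ suffice. They also cover the measures of mass at most $K$ on some neighborhood of the support of $F$. By (F2), with probability tending to one they contain every $\mu_z$ with $|z|^2\le KN$.

*Step 4: comparison.* Put
$$
q_j=\sup\{q(z):\mu_z\in\mathcal U_{w_j}\},\qquad I_j=\int\exp(-v^\top M_{W_j}^\top W_jM_{W_j}v/2)\,dv .
$$
By (B.2), for every $L$,
$$
\int_{\mu_{Mv}\in\mathcal U_{w_j}}q(Mv)\,dv\le q_jI_je^{N(1-\alpha+\epsilon)/2}.
$$
By Step 2 and Lemma 5, with probability tending to one,
$$
D(L_{W_j})=I_j\,E\{q(z_{w_j})e^{z_{w_j}^\top W_jz_{w_j}/2}\mid Z\}\ge\tfrac12q_jI_je^{-\epsilon N}e^{N(1-\alpha-\epsilon)/2}.
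$$
Consequently, simultaneously for all $L$,
$$
D(L)\le D(X)+2e^{2\epsilon N}\sum_jD(L_{W_j}). \tag{B.3}
$$

*Step 5: conclusion.* Write $Z=O\Lambda^{1/2}G$ with $G$ standard normal. Let $w$ be one of the $w_j$ or the constant one, for which $L_W=X$. The function $x\mapsto w(x^2)$ is Lipschitz. Hence $\log\det(L_W^\top\Sigma L_W)$ is $O(\sqrt N)$-Lipschitz in $(O^\top X,G/\sqrt n)$ for the Frobenius norm.

Gaussian and orthogonal concentration (Anderson et al., 2010, Sections 2.3 and 4.4) make it sub-Gaussian with bounded variance proxy. Thus
$$
ED(L_W)=(2\pi)^{-p/2}\exp\{-p\mathcal R(w)/2+o(N)\}.
$$
By Markov's inequality and (B.3), with probability tending to one,
$$
\sup_LD(L)\le(2\pi)^{-p/2}\exp\{-\tfrac p2\inf_w\mathcal R(w)+4\epsilon N\}.
$$
Apply (B.1) on this event, and use $L^\top\Sigma L\succeq aI_p$ off it. Letting $N\to\infty$ and then $\epsilon\to0$ finishes the proof. ∎

## C Proof of Theorem 2

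From here on we work with the limiting operators. Asymptotic notation refers to $\alpha\to0$ with $\nu$ fixed and $H$ varying arbitrarily. Put
$$
\mathcal T=-\frac1\alpha\int_0^\alpha\log\{J(x)+J_+\}\,dx,\qquad\bar J=J(0)+J_+ .
$$
Since $J$ is increasing, $\mathcal T\le-\log\bar J\le-\log J(0)$.

### C.1 Upper Bounds and Part (c)

If $\eta\le\sqrt\alpha$, Lemma 3 gives $J_+=o\{J(0)\}$. So $\mathcal R_0=\mathcal T+o(1)$ by Lemma 2.

For $W=\delta(S)^{-1}$ we have $\tau(W\Sigma W)=\tau(W)=\bar J$, and $\|W\|=1/\delta(0)\le\bar J/(1-\nu)$. By (A.3) and (A.4), $\mathcal R_{\rm MV}\le-\log\bar J+O(\alpha)$. By (A.5), $\alpha\ge\{1-s(\alpha)/s_0\}\eta$. So if $\eta\ge\sqrt\alpha$, then $J(\alpha)\sim J(0)$ and $\mathcal R_{\rm MV}\le\mathcal T+o(1)$.

Differentiating (A.1) gives $\zeta'(0)=\nu/\eta$. Hence $\int\lambda^{-1}d\underline F=1/s_0$ and $\int\lambda^{-2}d\underline F=\nu/(\eta s_0^2)$. Part (c) follows from (F2).

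### C.2 Lower Bound

By Theorem 1, it remains to prove $\mathcal R(w)\ge\mathcal T-o(1)$ along every sequence $(\alpha,H,w)$ with $\alpha\to0$. We may pass to subsequences.

*Preliminaries.* Rescale $w$ so that the minimum defining $\ell_\alpha(W\Sigma W)$ is at $r=1$. For any $\omega>0$, taking $r=1/\omega$ in $\ell_\alpha(W)$ gives $\alpha\mathcal R(w)\ge\mathcal F_\omega(w)-\alpha^2$, where
$$
\mathcal F_\omega(w)=\Psi(w^2)-2\int\log(1+w/\omega)\,dF+\alpha-\alpha\log(\alpha\omega^2).
$$
Put $w_0=w(0)$, $m=\nu s_0w_0^2/\alpha$ and $\omega_0=(1-\nu)w_0/\alpha$, so that $\alpha\omega_0^2=mJ(0)$. Define $\omega_1$ by $\alpha\omega_1^2=\max(m,1/e)J(0)$. We claim that
$$
\Psi_0(w_0^2)-2(1-\nu)w_0/\omega_1+\alpha-\alpha\log(\alpha\omega_1^2)\ge\alpha\mathcal T. \tag{C.1}
$$
If $m<1/e$, the left side is at least $-\alpha\log J(0)$. Otherwise $\omega_1=\omega_0$. Lemma 2 and $r(x)\le xJ(x)/(1-\nu)^2$ then give
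$$
\Psi_0(w_0^2)\ge\alpha\log(\alpha\omega_0^2)+\alpha-\int_0^\alpha\log J(x)\,dx,
$$
which implies (C.1).

Let $g(\lambda)=E(T^{-1}\mid\lambda)$. By (F3), $\int_{\lambda>0}g\,dF=(1-\nu)/s_0$. For $f_1\ge f_0\ge0$,
$$
\Psi(f_1)-\Psi(f_0)\ge\int\log\frac{g+f_1}{g+f_0}\,dF. \tag{C.2}
$$
Indeed, along the segment $f_u$ the derivative of $\Psi$ is $\tau\{(f_1-f_0)(S)A^{-1}\}$, with $A=\Sigma^{-1}+f_u(S)$. Apply $A^{-1}\succeq2B-BAB$ with $B=(g+f_u)(S)^{-1}$, and integrate.

*Case 1: $m\to\infty$.* Take $\omega=\omega_1$. By (C.2),
$$
\Psi(w^2)\ge\Psi_0(w_0^2)+\int_{\lambda>0}\log(1+w^2/g)\,dF .
$$
Also $(1+w/\omega)^2\le(1+w^2/g)(1+g/\omega^2)$. With (C.1), these give
$$
\mathcal F_\omega(w)\ge\alpha\mathcal T-\omega^{-2}\int_{\lambda>0}g\,dF=\alpha\mathcal T-O(\alpha/m).
$$

*Case 2: $m$ is bounded.* Take $\omega^2=\bar J/\alpha$ if $\eta\ge\sqrt\alpha$, and $\omega=\omega_1$ otherwise. By Lemma 3, in either case
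$$
\alpha\omega^2\asymp J(0)\asymp1/s_0\asymp1/\delta(0).
$$
We modify $w$ twice on $\{\lambda>0\}$.

First replace $w$ there by $\min(w,g/\omega)$. This does not increase $\mathcal F_\omega$, by (C.2) and because $\log(g+w^2)-2\log(1+w/\omega)$ is increasing for $w\ge g/\omega$. Now $\int w\,dF/\omega=O(\alpha)$. If $\Psi(w^2)/\alpha\to\infty$, then $\mathcal F_\omega/\alpha+\log J(0)\to\infty$ and we are done. So assume $\Psi(w^2)=O(\alpha)$.

Let $E_k=\{\lambda>0:w^2\delta>k\}$ and $A=\Sigma^{1/2}(1_{E_k}/\delta)(S)\Sigma^{1/2}$. Then $\tau(A)=F(E_k)$, and Lemma 4 gives $\tau(A^2)\le9F(E_k)$. The function $x\mapsto\log(1+kx)/x$ is convex and decreasing. Jensen's inequality for the size-biased spectral law of $A$ yields
$$
\Psi(w^2)\ge\tau\log(1+kA)\ge\tfrac19F(E_k)\log(1+9k).
$$
With $k_1=\alpha^{1/8}$ and $k_2=\alpha^{-1/2}$, we get $F(E_{k_1})=O(\alpha^{7/8})$ and $F(E_{k_2})=o(\alpha)$.

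On $E_{k_1}\setminus E_{k_2}$, the bound $\delta\ge\delta(0)$ gives $w/\omega=O(\alpha^{1/4})$. This set therefore contributes $o(\alpha)$ to $\int\log(1+w/\omega)\,dF$. By concavity, $E_{k_2}$ contributes at most
$$
F(E_{k_2})\log\{1+O(\alpha)/F(E_{k_2})\}=o(\alpha).
$$
The second modification sets $w=0$ on $E_{k_1}$. It increases $\mathcal F_\omega$ by at most $o(\alpha)$.

Put $w_+=w1_{\{\lambda>0\}}$, so that now $w_+^2\delta\le\alpha^{1/8}$. Lemma 4 and $\log(1+x)\ge x-x^2/2$ give
$$
\Psi(w^2)\ge\Psi(w_+^2)\ge(1-5\alpha^{1/8})\int w_+^2\delta\,dF .
$$
Hence $\int w_+^2\delta\,dF=O(\alpha)$ and $\tau[\{w_+^2(S)\Sigma\}^2]=o(\alpha)$.

If $\eta<\sqrt\alpha$, the Cauchy–Schwarz inequality and Lemma 3 give
$$
\int w_+\,dF/\omega=O\{(\alpha J_+)^{1/2}/\omega\}=o(\alpha).
$$
Since $\Psi(w^2)\ge\Psi_0(w_0^2)$, (C.1) gives $\mathcal F_\omega\ge\alpha\mathcal T-o(\alpha)$.

If $\eta\ge\sqrt\alpha$, Lemma 2 gives $\tau\{(w_0^2P_0\Sigma)^2\}\le\alpha^2m^2/\eta=o(\alpha)$. So $\Psi(w^2)\ge\int w^2\delta\,dF-o(\alpha)$. Finally,
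$$
\int(w^2\delta-2w/\omega)\,dF\ge-\bar J/\omega^2=-\alpha .
$$
Thus $\mathcal F_\omega\ge-\alpha\log\bar J-o(\alpha)\ge\alpha\mathcal T-o(\alpha)$. ∎

## D Proof of Theorem 3

The functional $Q$ is increasing. Replacing $\rho$ by $\rho+\epsilon$ shows that $Q[k+\epsilon]\le Q[k]+\epsilon$, so $Q$ is 1-Lipschitz in the supremum norm. By Lemma 2, for $r\le r(\alpha)$,
$$
\Psi_0(r)-\alpha\log r-h(\alpha)=\ell_\alpha(P_0\Sigma P_0)+\int_0^\alpha\log^+\frac{r(x)}r\,dx. \tag{D.1}
$$
We normalize the MV weight as $w=\delta(0)/\delta$, so that $W\succeq P_0$.

### D.1 Upper Bound

Let $\theta<\infty$ and $\kappa(H)\le\kappa$. By Theorem 2(b), we may assume $\eta\le\sqrt\alpha$ and bound $\mathcal R_{\rm MV}-\mathcal R_0$.

Put $v_+=\delta(0)^2J_+$. Then $\Psi(rw^2)\le\Psi_0(r)+rv_+$ and $\ell_\alpha(W)\ge\ell_\alpha(P_0)$. Use (A.4) and (D.1) with $\rho=rv_+/\alpha$. Values $r>r(\alpha)$ do not lower the infimum defining $Q$, so
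$$
\mathcal R_{\rm MV}-\mathcal R_0\le Q[k_\alpha],\qquad k_\alpha(u)=\frac{v_+r(\alpha u)}\alpha\le\frac{\nu u}{(1-\nu)^2}\cdot\frac{s_0^2J_+}{s(\alpha u)}. \tag{D.2}
$$
Let $s_1=\alpha^{1/8}s_0$ and define $y$ by $y\alpha=d(s_1)-\nu$. We show that, uniformly in $u$,
$$
k_\alpha(u)\le\theta y^2u(u-y)_++o(1). \tag{D.3}
$$

Write $s=s(\alpha u)$. If $s>\alpha^{1/4}s_0$, Lemma 3 gives $k_\alpha(u)\le\alpha^{1/4}/(1-\nu)^2$.

Otherwise $s\le\alpha^{1/8}s_1$, so $y<u\le1$. We bound three factors separately. First, Lemma 3 at $s_1$ and (A.5) give
$$
s_0J_+\le\{1+o(1)\}y\alpha .
$$
Second, (A.5) gives $y\alpha\ge\nu(s_0-s_1)/(b+s_1)$. Since $s_0\le b(1-\nu)/\nu$,
$$
s_0\le\{1+o(1)\}by\alpha/\nu .
$$
Third, again by (A.5),
$$
(u-y)\alpha=d(s)-d(s_1)\ge\frac a{a+s}\Big(1-\frac s{s_1}\Big)(1-\nu-y\alpha).
$$
In particular $a/(a+s)=O(\alpha)$, and so
$$
\frac1s\le\{1+o(1)\}\frac{(u-y)\alpha}{(1-\nu)a}.
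$$
Multiplying the three bounds in (D.2) proves (D.3). Hence $\log\mathcal E\le\log\Upsilon(\theta)+o(1)$.

### D.2 The Two-Point Example

Let $0<\theta<\infty$ and fix $y\in(0,1)$. Let $H$ put mass $\nu+y\alpha$ at $1$ and the rest at $a=1/\kappa\asymp\alpha^3$. Then
$$
d(s)-\nu=y\alpha-(\nu+y\alpha)\frac s{1+s}+(1-\nu-y\alpha)\frac a{a+s}.
$$
Evaluating this at $s\asymp\alpha$ and at $s\asymp\alpha^2$ gives
$$
s_0\sim\frac{y\alpha}\nu,\qquad\delta(0)\sim\frac{y\alpha}{1-\nu},\qquad s(\alpha u)\sim\frac{(1-\nu)a}{(u-y)\alpha}\quad(y<u\le1). \tag{D.4}
$$
Also $\eta\le s_0+a/s_0=O(\alpha)$. By Lemma 3, $\tau(W)=1-\nu+O(\alpha)$, so (A.3) gives $\ell_\alpha(W)\le\ell_\alpha(P_0)+o(\alpha)$.

Let $r=r_{W\Sigma W}(\alpha)$, $r'=r\delta(0)^2$ and $P_+=1-P_0$. Since $\delta\le1$,
$$
rW^2\succeq rP_0+r'P_+\succeq r'1 .
$$
The map $A\mapsto\tau\{A(1+A)^{-1}\}$ is increasing, and it equals $\alpha$ at $A=r\Sigma^{1/2}W^2\Sigma^{1/2}$. Hence $r\le r(\alpha)$ and $\nu r'/(1+r')\le\alpha$, so $r'=O(\alpha)$.

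Put $R=(\Sigma^{-1}+rP_0)^{-1}$. Then $0\preceq R\preceq\Sigma\preceq1$ and $\tau(\Sigma-R)\le r\Psi_0'(r)\le\alpha$. Thus
$$
\tau(P_+R)\ge\tau(\Sigma)-\nu s_0-\alpha\ge\nu-O(\alpha).
$$
It follows that
$$
\Psi(rw^2)-\Psi_0(r)\ge\tau\log(1+r'P_+RP_+)\ge\log(1+r')\,\tau(P_+R)\ge\nu r'-o(\alpha).
$$
By (A.4) and (D.1), with $\rho=\nu r'/\alpha$,
$$
\log\mathcal E\ge\mathcal R_{\rm MV}-\mathcal R_0\ge Q[\tilde k_\alpha]-o(1),\qquad\tilde k_\alpha(u)=\frac{\nu\delta(0)^2r(\alpha u)}\alpha .
$$
By (D.4), $\tilde k_\alpha(u)\to\theta y^2u(u-y)$ for $u>y$. These functions are nonnegative and increasing, so they converge uniformly to $\theta y^2u(u-y)_+$. Maximizing over $y$ gives the matching lower bound.

For $\theta=0$ the lower bound is $\mathcal E\ge1$. For $\theta=\infty$ it follows from monotonicity of the supremum in $\kappa$ and the unboundedness of $\Upsilon$, shown next.

### D.3 Properties of $\Upsilon$

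Let $k(u)=\theta y^2u(u-y)_+$. Taking $\rho=\max k\le4\theta/27$ gives $\Upsilon(\theta)\le e^{4\theta/27}$. If $k\not\equiv0$, the objective defining $Q[k]$ is at least $\rho$ and diverges as $\rho\to0$. So $Q[k]>0$.

Now let $\theta\to\infty$. Taking $\rho=1$ shows that $Q[k]\le1+(1-y)\log^+(\theta y^2)$ for all $y$. If $y\to0$ and $\theta y^2\to\infty$, then
$$
Q[k]=(1-y)\log(\theta y^2)-1+o(1).
$$
Here the upper bound again uses $\rho=1$, and the lower bound uses $\log^+\ge\log$ on $(y,1)$. With $v=y\log\theta$,
$$
(1-y)\log(\theta y^2)=\log(\theta/\log^2\theta)+2\log v-v-2y\log y .
$$
So the maximizing $v$ stays in a compact subset of $(0,\infty)$. The function $2\log v-v$ is largest at $v=2$, which gives $\Upsilon(\theta)\sim4e^{-3}\theta/\log^2\theta$. ∎
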